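# A subexponential Newton-type method for nearly isometric nonsmooth equations

Claude

*Autonomous unpublished manuscript*

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian, and let every element $V$ of every generalized Jacobian satisfy $\|V\|\le L$ and $\|V^{-1}\|\le\beta$. Suppose that $\beta L\le1+\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. It is shown that a randomized method then solves $F(x)=0$ to relative accuracy $\eta$, from any starting point, at expected cost $\exp(O(\sqrt n\log^{3/2}n))\log(2/\eta)$. The method uses function values only. It needs no semismoothness and no modulus of continuity for the Jacobians, which may rotate arbitrarily far. For nearly isometric systems with one more equation than unknowns, every method needs $\exp(\Omega(n))$ evaluations in the worst case.

*Key words:* Newton's method, generalized Jacobian, global complexity, Gaussian smoothing, near isometry.

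## 1. Introduction

The iteration

$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial F(x^k),\tag{1.1}$$

is the standard extension of Newton's method to an equation

$$F(x)=0\tag{1.2}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is only locally Lipschitzian. Here $\partial F$ is Clarke's generalized Jacobian [2]. Qi and Sun [20] proved its local convergence under semismoothness and nonsingularity. Their global theorem [20, Theorem 3.3] also requires each linearization to approximate $F$ throughout a ball containing the root.

We ask what can be done when nothing is known except that

$$\|V\|\le L,\qquad\|V^{-1}\|\le\beta\qquad\text{for all }x\in\mathbb R^n,\ V\in\partial F(x).\tag{1.3}$$

By Pourciau's version of Hadamard's theorem [19], such an $F$ is a homeomorphism of $\mathbb R^n$ with a $\beta$-Lipschitzian inverse, so (1.2) has exactly one solution. However close $\beta L$ is to $1$, the Jacobians can turn through any angle within an arbitrarily small ball, and (1.1) can diverge. For fixed $\beta L>1$, the only general complexity bounds we know come from exhaustive or random search and are exponential in $n$. Our main result removes this exponential dependence on a range of $\beta L$ that does not shrink with $n$.

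**Theorem 1.1.** *There are absolute constants $\varepsilon_0,C>0$ and a randomized algorithm with the following property. Let $n\ge2$, and let $F$ satisfy (1.3) with $\beta L\le1+\varepsilon_0$. Given $\beta$, any $x^0$ and $\eta\in(0,1)$, the algorithm returns $x$ with $\|F(x)\|\le\eta\|F(x^0)\|$ at expected cost at most*

$$\exp\big(C\sqrt n\,\log^{3/2}n\big)\,\log(2/\eta).$$

The cost counts evaluations of $F$, real arithmetic operations, random draws and singular value decompositions of $n\times n$ matrices. This is a complexity bound and the method is not meant for practical use. We do not compute $\varepsilon_0$, treat larger values of $\beta L$, or claim that the exponent $1/2$ is optimal.

In Section 2 we replace $F$ by a Gaussian average. Averaging can destroy invertibility. The main analytic result says that this cannot happen often, provided that we move to the places where it happens before passing to a finer scale. Each such event uses up part of a total strain that is only $O(n)$.

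In Section 3 we construct a Newton-type procedure that either reduces the residual or finds one of these events. We then prove Theorem 1.1 and compare it with earlier work.

In Section 4 we give an example of divergence of (1.1), and show that one additional equation makes the problem exponentially hard.

## 2. Averaged Jacobians of near isometries

After multiplying $F$ by $\beta$, we may suppose that $F$ is a bijection of $\mathbb R^n$ with

$$\|x-y\|\le\|F(x)-F(y)\|\le(1+\varepsilon)\|x-y\|,\qquad0<\varepsilon\le\tfrac12.\tag{2.1}$$

Throughout this section $n\ge100$, and $C$ denotes absolute constants that do not depend on $\varepsilon$. The letters $\xi,\xi',\zeta$ denote independent standard Gaussian vectors. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

For $\sigma>0$ put

$$F_\sigma(x)=\mathbb EF(x+\sigma\xi),\qquad A_\sigma(x)=F_\sigma'(x)=\sigma^{-1}\mathbb E\,F(x+\sigma\xi)\xi^{\rm T}.$$

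Then $\|A_\sigma\|\le1+\varepsilon$ and $\|F_\sigma-F\|\le2\sigma\sqrt n$. Define the *remainder* $\rho$ at $(x,\sigma)$ and its size $b(x,\sigma)$ by

$$F(x+\sigma\xi)=F_\sigma(x)+\sigma A_\sigma(x)\xi+\sigma\rho(\xi),\qquad b(x,\sigma)^2=\mathbb E\|\rho(\xi)\|^2.\tag{2.2}$$

The function $\rho$ is $3$-Lipschitzian, and $\rho(\xi)$ has mean zero and is uncorrelated with $\xi$.

**Lemma 2.1.** *Fix $(x,\sigma)$ and let $D(h)=F_\sigma(x+h)-F_\sigma(x)$. For all $h,h'$ and $t\in[0,1]$,*

$$\|D(th)-tD(h)\|\le\sqrt\varepsilon\|h\|,\qquad\|D(h+h')-D(h)-D(h')\|\le4\sqrt\varepsilon(\|h\|+\|h'\|).$$

**Proof.** Let $p=(1-t)y+tz$. Then $\|F(p)-(1-t)F(y)-tF(z)\|^2$ equals

$$(1-t)\|F(p)-F(y)\|^2+t\|F(p)-F(z)\|^2-t(1-t)\|F(y)-F(z)\|^2.$$

By (2.1) this is at most $t(1-t)(2\varepsilon+\varepsilon^2)\|y-z\|^2\le\varepsilon\|y-z\|^2$. Averaging gives the same bound for $F_\sigma$, and the first claim follows. For the second, regard $(h+h')/2$ as the midpoint of $h,h'$ and also of $0,h+h'$. $\square$

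Given $(a,s)$, let $X_t$, $0\le t\le s$, be the position at time $s^2-t^2$ of a Brownian motion started at $a$. As $t$ decreases, $A_t(X_t)=\mathbb E[F'(X_0)\mid X_t]$ is a martingale. Define

$$v(a,s)=\mathbb E\|A_\tau(X_\tau)-A_s(a)\|_{\rm F}^2,\qquad\tau=s/n^3.$$

**Lemma 2.2.** *Write $v=v(a,s)$.*

(i) *For $0<\delta<1$, at most $2b(x,\sigma)^2/\delta^2$ singular values of $A_\sigma(x)$ are below $1-\delta$.*

(ii) *If $s/(2n)\le t\le s$, then $\mathbb E\,b(X_t,t)^2\le C(v+1)$.*

(iii) *If $s/n\le t\le4s/\sqrt n$, then $\mathbb E\|(F-F_t)(a+s\xi)\|^2\le Ct^2(v+1)$.*

**Proof.** (i) Let the corresponding right singular vectors span a subspace of dimension $d$. Obtain $\tilde\xi$ from $\xi$ by resampling its component in this subspace. By (2.1) and (2.2),

$$\delta\|\xi-\tilde\xi\|\le\|\rho(\xi)\|+\|\rho(\tilde\xi)\|.$$

Taking $L^2$ norms gives $\delta\sqrt{2d}\le2b(x,\sigma)$.

(ii) Write the Hermite expansion $F(a+s\xi)=s\sum_kH_k(\xi)$, with $H_k$ of degree $k$, and put $e_k=k\,\mathbb E\|H_k\|^2$. Then $\sum e_k=\mathbb E\|F'\|_{\rm F}^2\le4n$. For every $\tau<s$,

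$$\mathbb E\|A_\tau(X_\tau)-A_s(a)\|_{\rm F}^2=\sum_{k\ge2}(1-\tau^2/s^2)^{k-1}e_k\ \ge\ \frac12\sum_{2\le k\le s^2/(2\tau^2)}e_k.\tag{2.3}$$

Hence $b(a,s)^2=\sum_{k\ge2}e_k/k$ is at most the left side of (2.3) plus $8n\tau^2/s^2$. Apply this at $(X_t,t)$ in place of $(a,s)$, with $\tau=s/n^3$, and use the orthogonality of martingale increments.

(iii) Let $q=(1-t^2/s^2)^{1/2}$ and $\lambda_k=kt^2/s^2$. Then $F_t(a+qs\xi)=s\sum q^kH_k(\xi)$ and $1-q^k\le\min(1,\lambda_k)$. Therefore

$$\mathbb E\|F(a+s\xi)-F_t(a+qs\xi)\|^2\le t^2\sum_{k\ge1}\min(\lambda_k,\lambda_k^{-1})\,e_k.$$

The terms with $k=1$ or $k>n^6/2$ contribute at most $C$ to the sum. The others contribute at most $2v$, by (2.3). Finally, the $L^2$ distance between $F_t(a+qs\xi)$ and $F_t(a+s\xi)$ is at most $2(1-q)s\sqrt n\le8t$. $\square$

We write ${\rm Ent}$ for differential entropy, ${\rm KL}$ for relative entropy, $I$ for mutual information and $W$ for the quadratic Wasserstein distance. If $Z$ has density $p$, its Fisher information is ${\rm Fi}(Z)=\mathbb E\|\nabla\log p(Z)\|^2$. Besides the elementary rules in [3], we use three known facts.

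**(E1)** For square integrable $Z$ independent of $\xi$, the derivative of ${\rm Ent}(Z+\sqrt t\,\xi)$ in $t>0$ is $\frac12{\rm Fi}(Z+\sqrt t\,\xi)$, and this is nonincreasing in $t$ [21].

**(E2)** If $U$ is a nondegenerate Gaussian vector and $Y=AU+N$, with $N$ uncorrelated with $U$ and ${\rm Cov}\,N\succ0$, then

$$I(U;Y)\ge\tfrac12\log\det{\rm Cov}\,Y-\tfrac12\log\det{\rm Cov}\,N.$$

This follows by bounding ${\rm Ent}(U\mid Y)$ by the Gaussian entropy of the error of the best linear estimator.

**(E3)** If $\gamma$ is a Gaussian measure with covariance $\Sigma$, then $W(\mu,\gamma)^2\le2\|\Sigma\|\,{\rm KL}(\mu\|\gamma)$ for every probability measure $\mu$ (Talagrand [23]).

For a fixed matrix $B$, the direct bound on the change of $\langle B,A_\sigma\rangle$ under a shift of length $u\sigma$ is of order $\|B\|u\sqrt n$. The next lemma replaces $u\sqrt n$ by about $u^2$ at a random point, even when the shift is chosen after seeing that point.

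**Lemma 2.3.** *Given $(a,s)$, let $\sigma=s/n$, $X=X_\sigma$ and $v=v(a,s)$. Let $h$ be a random vector, depending on $X$ in any way, with $\mathbb E\|h\|^2=u^2\sigma^2<\infty$. For every fixed matrix $B$,*

$$\big|\mathbb E\langle B,A_\sigma(X+h)-A_\sigma(X)\rangle\big|\le C\|B\|(u+\log n)\big(u+\sqrt{v+1}\big).$$

**Proof.** Let $\|B\|=1$, and choose $m$ with $\sqrt n\le2^m<2\sqrt n$. Decompose

$$A_\sigma=A_{2^m\sigma}+\sum_{j=0}^{m-1}\big(A_{2^j\sigma}-A_{2^{j+1}\sigma}\big).$$

Bessel's inequality gives $\|A_t(x+h)-A_t(x)\|_{\rm F}\le2\|h\|/t$. Since $\|B\|_{\rm F}\le\sqrt n$, the first term contributes at most $2u$.

Fix $j<m$ and $t=2^j\sigma\le s/\sqrt n$. Put $U=B^{\rm T}(F-F_{\sqrt3t})$, and let $Z=X+h+t\xi$ have density $p$. The Gaussian average of $U$ at scale $t$ is $B^{\rm T}(F_t-F_{2t})$. Integration by parts gives

$$\mathbb E\langle B,(A_t-A_{2t})(X+h)\rangle=\mathbb E\,{\rm div}\,U(Z)=-\mathbb E\langle U(Z),\nabla\log p(Z)\rangle.\tag{2.4}$$

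The map $U$ is $4$-Lipschitzian, and the laws of $X+t\xi$ and $a+s\xi$ are at Wasserstein distance at most $\sqrt n\,t^2/s\le t$. By Lemma 2.2(iii),

$$\big(\mathbb E\|U(Z)\|^2\big)^{1/2}\le Ct\big(\sqrt{v+1}+2^{-j}u\big).\tag{2.5}$$

To bound ${\rm Fi}(Z)$, let $Z'=X+h+\frac t2\xi$, and let $g$ be the density of $X+\frac t2\xi$. This is a spherical Gaussian density with variance at least $s^2/2$. By joint convexity of relative entropy, ${\rm KL}(Z'\|g)\le2\cdot4^{-j}u^2$. Hence

$${\rm Ent}(Z)\le-\mathbb E\log g(Z)\le-\mathbb E\log g(Z')+nt^2/s^2\le{\rm Ent}(Z')+2\cdot4^{-j}u^2+1.$$

By (E1), ${\rm Ent}(Z)-{\rm Ent}(Z')\ge\frac38t^2\,{\rm Fi}(Z)$. Thus $t\,{\rm Fi}(Z)^{1/2}\le C(2^{-j}u+1)$.

By (2.5) and the Cauchy–Schwarz inequality, (2.4) has modulus at most $C(u+\sqrt{v+1})(2^{-j}u+1)$. The same bound holds with $h$ replaced by $0$. Summing over $j$ proves the lemma. $\square$

Let $\tilde A_\sigma(x)$ be obtained from a singular value decomposition of $A_\sigma(x)$ by raising every singular value below $1-\varepsilon$ to $1-\varepsilon$. Define

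$$M(x,\sigma)=\tilde A_\sigma(x)\tilde A_\sigma(x)^{\rm T},\qquad\Lambda=\varepsilon^{-2}\log^2n.$$

The eigenvalues of $M$ lie in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. This matrix records the strain at scale $\sigma$ and forgets the rotation. We first show that it controls volume.

**Lemma 2.4.** *Given $(a,s)$, let $t=2^{-m}s$, where $n\le2^m<2n$, and let $Y=F(X_0)+t\zeta$. Then*

$${\rm Ent}(Y)\ge\tfrac12\log\det\big(2\pi e\,s^2M(a,s)\big)-C\Lambda\big(v(a,s)+1\big).$$

**Proof.** Let $\varphi(y)=y+8(\frac14-y)_+^3$. On $[0,\infty)$ this function is $C^2$ and satisfies $\varphi(y)\ge\max(y,\frac1{10})$. It is at most $\frac14$ on $[0,\frac14]$. For $r\ge t$ define

$$\ell_r(A)=\tfrac12\log\det\big(r^2\varphi(AA^{\rm T})+t^2I\big).$$

Apart from the constant $n\log r$, this is the trace of a function of $AA^{\rm T}$ whose first two derivatives are bounded uniformly in $r$. By the divided difference formula for derivatives of matrix functions [1, Chapter V], the second derivative of $\ell_r$ in a direction $H$ has modulus at most $C\|H\|_{\rm F}^2$ on $\{\|A\|\le\frac32\}$.

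The chain rule gives

$$I(X_0;Y)=\sum_{r=s,\,s/2,\dots,\,2t}I(X_{r/2};Y\mid X_r)+I(X_0;Y\mid X_t).\tag{2.6}$$

Condition on $X_r$. Write $A_r=A_r(X_r)$ and $b_r=b(X_r,r)$, and let $T$ be the covariance of the remainder at $(X_r,r)$, so that ${\rm tr}\,T=b_r^2$. The remainder is uncorrelated with both $X_{r/2}-X_r$ and $X_0-X_{r/2}$, because their conditional means given $X_0$ are multiples of $X_0-X_r$. By (E2), the term with index $r$ in (2.6) is at least the expectation of

$$\tfrac12\log\det(r^2A_rA_r^{\rm T}+t^2I)-\tfrac12\log\det\big(\tfrac14r^2A_rA_r^{\rm T}+t^2I+r^2T\big).$$

At most $8b_r^2$ singular values of $A_r$ are below $\frac12$, so the first term is at least $\ell_r(A_r)-Cb_r^2\log n$. By monotonicity and concavity of $\log\det$, the subtracted term is at most $\ell_{r/2}(A_r)+20b_r^2$. In the same way,

$$I(X_0;Y\mid X_t)\ge\mathbb E\big[\ell_t(A_t)-Cb_t^2\big]-n\log t.$$

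The martingale property and the bound on second derivatives give

$$\mathbb E\,\ell_{r/2}(A_{r/2})\ge\mathbb E\,\ell_{r/2}(A_r)-C\,\mathbb E\|A_{r/2}-A_r\|_{\rm F}^2.$$

The lower bounds for the terms of (2.6) therefore telescope. By Lemma 2.2(ii),

$$I(X_0;Y)\ge\ell_s(A_s(a))-n\log t-C\big(v(a,s)+1\big)\log^2n.$$

Now ${\rm Ent}(Y)=I(X_0;Y)+\frac n2\log(2\pi et^2)$. By Lemma 2.2(i), $\ell_s(A_s(a))\ge\frac12\log\det(s^2M(a,s))-Cb(a,s)^2/\varepsilon^2$. The lemma follows. $\square$

The next result is a rigidity estimate. If the strain at a finer scale is nearly constant, then the image of a Gaussian measure is nearly Gaussian.

**Proposition 2.5.** *Let $0<s<\sigma$ and $Z=z+\sqrt{\sigma^2-s^2}\,\xi$. Let $M$ be a fixed symmetric matrix with eigenvalues in $[\frac14,\frac94]$. If $\mu$ is the law of $F(z+\sigma\xi)$ and $\gamma=N(F_\sigma(z),\sigma^2M)$, then*

$$W(\mu,\gamma)^2\le C\sigma^2\,\mathbb E\Big[\|M(Z,s)-M\|_{\rm F}^2+\Lambda\big(v(Z,s)+1\big)\Big].$$

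**Proof.** Put $X=Z+s\xi'$, $Y=F(X)+t\zeta$ and $M'=M(Z,s)$, with $t\le s/n$ as in Lemma 2.4. Since $Z\to X\to Y$ is a Markov chain,

$${\rm Ent}(Y)={\rm Ent}(Y\mid Z)+I(X;Z)-I(X;Z\mid Y),$$

and $I(X;Z)=n\log(\sigma/s)$. Given $X=x$, the law of $Z$ is $K_x=N(z+\alpha(x-z),\alpha s^2I)$, where $\alpha=1-s^2/\sigma^2$. Since $F^{-1}$ is $1$-Lipschitzian,

$$I(X;Z\mid Y)\le\mathbb E\,{\rm KL}\big(K_X\|K_{F^{-1}(Y)}\big)\le\frac{\mathbb E\|X-F^{-1}(Y)\|^2}{2s^2}\le\frac{nt^2}{2s^2}\le1.$$

Lemma 2.4 now yields

$${\rm Ent}(Y)\ge\mathbb E\Big[\tfrac12\log\det(2\pi e\,\sigma^2M')-C\Lambda\big(v(Z,s)+1\big)\Big].$$

The Gaussian Poincaré inequality gives ${\rm Cov}\,F_s(Z)\preceq(\sigma^2-s^2)\,\mathbb EM'$. With $T$ the covariance of the remainder at $(Z,s)$, it follows from (2.2) that

$${\rm Cov}\,Y\preceq\sigma^2\,\mathbb EM'+s^2\,\mathbb ET+t^2I.$$

Also $\mathbb EY=F_\sigma(z)$. Combining these bounds with Lemma 2.2(ii), we obtain

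$${\rm KL}(Y\|\gamma)\le\tfrac12\mathbb E\big[{\rm tr}(M^{-1}M')-n-\log\det(M^{-1}M')\big]+C\Lambda\,\mathbb E\big(v(Z,s)+1\big).$$

The eigenvalues of $M^{-1/2}M'M^{-1/2}$ lie in $[\frac19,9]$, so the bracket is at most $C\|M'-M\|_{\rm F}^2$. Apply (E3), and note that $\mathbb E\|Y-F(X)\|^2=nt^2\le\sigma^2$. $\square$

We call $h\ne0$ a *collapsing step* at $(x,\sigma)$ if

$$\|F_\sigma(x+h)-F_\sigma(x)\|\le\tfrac34\|h\|.$$

By (2.1) and the bound on $F_\sigma-F$, such a step has $\|h\|\le16\sigma\sqrt n$.

Fix $a_0\in\mathbb R^n$, $s_0>0$ and positive integers $J,P$. Put $s_k=s_0n^{-3k}$ and $\sigma_k=s_k/n$. Call $k=J,2J,\dots,PJ$ the *test indices*. Consider the process

$$x_k=a_k+\sqrt{s_k^2-\sigma_k^2}\;\xi_k,\qquad a_{k+1}=x_k+\theta_kh_k+\sqrt{\sigma_k^2-s_{k+1}^2}\;\xi_k'.\tag{2.7}$$

At a test index, $h_k$ is either zero or a collapsing step at $(x_k,\sigma_k)$. It may depend on $x_k$, on the past and on auxiliary randomness. At other indices $h_k=0$. The fair coin $\theta_k\in\{0,1\}$ and the vector $\xi_k'$ are drawn independently after $h_k$ has been chosen.

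**Theorem 2.6.** *For every $\varepsilon$ below an absolute constant, there is $C_\varepsilon$ with the following property. If $F$ satisfies (2.1), $J\ge C_\varepsilon\log^2n$ and $P\le\sqrt n$, then*

$$\sum_{k\ {\rm test}}\mathbb E\Big[\frac{\|h_k\|^2}{\sigma_k^2}+b(x_k,\sigma_k)^2\Big]\le C_\varepsilon n.$$

**Proof.** Write $A_k=A_{s_k}(a_k)$ and $v_k=v(a_k,s_k)$. Let $\mathcal F_k$ be the history up to $a_k$, and put $u_k^2=\mathbb E[\|h_k\|^2\mid\mathcal F_k]/\sigma_k^2$. Define the finite sums

$$S=\sum\mathbb Eu_k^2,\qquad\mathcal E=\sum\mathbb Ev_k\qquad(0\le k\le(P+1)J).$$

Let $d_k=(u_k+\log n)(u_k+\sqrt{v_k+1})$ at test indices, and $d_k=0$ otherwise. By (2.7),

$$\mathbb E[A_{k+1}-A_k\mid\mathcal F_k]=\tfrac12\,\mathbb E[A_{\sigma_k}(x_k+h_k)-A_{\sigma_k}(x_k)\mid\mathcal F_k].$$

Hence Lemma 2.3 gives, for every $\mathcal F_k$-measurable matrix $B$,

$$\big|\mathbb E[\langle B,A_{k+1}-A_k\rangle\mid\mathcal F_k]\big|\le C\|B\|d_k.\tag{2.8}$$

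*Step 1: the variation of the Jacobians.* Considering only the event $\theta_k=0$ shows that $\mathbb E\|A_{k+1}-A_k\|_{\rm F}^2\ge\frac12\mathbb Ev_k$. Expand $\|A_{k+1}\|_{\rm F}^2-\|A_k\|_{\rm F}^2$, apply (2.8) with $B=A_k$, and sum. This gives

$$\mathcal E\le8n+C\sum\mathbb Ed_k.$$

For $0<\delta\le1$, Young's inequality gives $\sum\mathbb Ed_k\le\delta\mathcal E+C\delta^{-1}(S+P\log^2n)$. Choosing a small absolute $\delta$, we obtain

$$\mathcal E+\sum\mathbb Ed_k\le C(S+n).\tag{2.9}$$

*Step 2: the variation of the strain.* For $i=0,\dots,P$, choose the deterministic index $k(i)\in\{iJ+1,\dots,(i+1)J\}$ that minimizes $\mathbb Ev_k$. Then

$$G:=\Lambda\sum_{i=0}^P\big(\mathbb Ev_{k(i)}+1\big)\le\Lambda(\mathcal E/J+P+1).\tag{2.10}$$

Let $\tilde A_i$ and $M_i=\tilde A_i\tilde A_i^{\rm T}$ be the modified matrices at $(a_{k(i)},s_{k(i)})$. Put $N_i=M_i-(1-\varepsilon)^2I$, so that $0\preceq N_i\preceq4\varepsilon I$. With $H=\tilde A_i-\tilde A_{i-1}$,

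$$M_i-M_{i-1}=H\tilde A_{i-1}^{\rm T}+\tilde A_{i-1}H^{\rm T}+HH^{\rm T}.$$

Since $\langle N_{i-1},HH^{\rm T}\rangle\ge0$, it follows that

$$\|N_i\|_{\rm F}^2-\|N_{i-1}\|_{\rm F}^2\ge\|M_i-M_{i-1}\|_{\rm F}^2+4\langle N_{i-1}\tilde A_{i-1},H\rangle.$$

By Lemma 2.2(i) and (ii), the sum of the singular values of $\tilde A_i-A_{k(i)}$ is at most $C\Lambda(v_{k(i)}+1)$. We may therefore replace each $H$ by $A_{k(i)}-A_{k(i-1)}$, at a total expected cost of $CG$. Next apply (2.8) with $B=N_{i-1}\tilde A_{i-1}$, whose norm is at most $6\varepsilon$. Summing and using (2.9), we get

$$\sum_{i=1}^P\mathbb E\|M_i-M_{i-1}\|_{\rm F}^2\le C\varepsilon(S+n)+CG.\tag{2.11}$$

*Step 3: a collapsing step changes the strain.* Let $k=iJ$. Condition on $\mathcal F_k$, $x_k$ and $h_k$, which fixes $M_{i-1}$. For $\theta=0,1$, let $\mu_\theta$ be the law of $F(x_k+\theta h_k+\sigma_k\xi)$. Let $\gamma_\theta$ be the Gaussian measure with the same mean and with covariance $\sigma_k^2M_{i-1}$.

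Since $F^{-1}$ is $1$-Lipschitzian, $W(\mu_0,\mu_1)\ge\|h_k\|$. Since $h_k$ is zero or collapsing, $W(\gamma_0,\gamma_1)\le\frac34\|h_k\|$. Thus

$$\tfrac14\|h_k\|\le W(\mu_0,\gamma_0)+W(\mu_1,\gamma_1).$$

No further shift occurs before $a_{k(i)}$ is drawn. Given $\theta_k=\theta$, that point therefore has the law of $Z$ in Proposition 2.5, with $z=x_k+\theta h_k$, $\sigma=\sigma_k$ and $s=s_{k(i)}$. Apply the proposition for both values of $\theta$, take expectations, and sum over $i$:

$$S\le C\sum_{i=1}^P\mathbb E\|M_i-M_{i-1}\|_{\rm F}^2+CG.$$

Together with (2.9)–(2.11), this gives

$$S\le C(\varepsilon+\Lambda/J)(S+n)+C\Lambda(P+1).$$

Suppose that $C\varepsilon\le\frac14$ and $J\ge4C\Lambda$. Since $P\le\sqrt n$, we conclude that $S\le C_\varepsilon n$. The terms $b(x_k,\sigma_k)^2$ are then bounded by Lemma 2.2(ii) and (2.9). $\square$

## 3. A sampled version of Newton's method

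From now on $\varepsilon=\varepsilon_0$ is a fixed, sufficiently small absolute constant. We may assume that $n$ exceeds any prescribed constant, since taking the product of $F$ with an identity map preserves (2.1).

Fix $(x,\sigma)$ and a number $R$ larger than a suitable absolute constant. Write $A=A_\sigma(x)$, and let $D$ be as in Lemma 2.1. The method uses Monte Carlo estimates $\hat F(y)$ and $\hat A$. We call them *accurate* if

$$\|\hat F(y)-F_\sigma(y)\|\le\sigma,\qquad\|\hat A-A\|\le1/n.$$

The entries of $F(y+\sigma\xi)/\sigma$ and of $(F(x+\sigma\xi)-F(x))\xi^{\rm T}/\sigma$ have variance $O(n)$. Medians of sample means therefore give an accurate estimate with probability at least $1-e^{-n}$, at polynomial cost. Put $\hat D(h)=\hat F(x+h)-\hat F(x)$. Let $\hat A^+$ be the pseudoinverse of $\hat A$ in which singular values below $\frac14$ are treated as zero.

Given a target increment $w$, draw standard Gaussian vectors $\xi_1,\dots,\xi_p$, with average $\bar\xi$, and a uniform $\lambda\in[0,1]$. The *sampled Newton step* is

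$$h=\sigma\bar\xi-\hat A^+\Big(\frac1p\sum_{i=1}^pF(x+\sigma\xi_i)-\hat F(x)-\lambda w\Big).\tag{3.1}$$

It is a Newton step from the centroid of $p$ sample points, using their average function value. The number $p$ is an absolute constant.

**Proposition 3.1.** *Let $r=R\sigma$ and $\|w\|\le r$. Suppose that $b(x,\sigma)\le R$ and that $\hat F(x)$ and $\hat A$ are accurate. With probability at least $e^{-CR^2}$, the step (3.1) satisfies one of the conditions*

$$\|D(h)-w\|\le r/25,\qquad\text{or}\qquad\|h\|\ge r\ \text{ and }\ \|D(h)\|\le0.6\|h\|.$$

**Proof.** The map $O(h)=\frac12(D(h)-D(-h))$ is continuous and odd. By Lemma 2.1, it is within $C\sqrt\varepsilon\,r$ of $D$ on the ball $\|h\|\le2r$. If the image of the boundary sphere under $O$ misses the segment $[0,w]$, then the degree of $O$ at $w$ equals its degree at $0$, which is odd by Borsuk's theorem [4]. So in every case there are $h^*$ and $\lambda^*\in[0,1]$ such that

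$$\|h^*\|\le2r,\qquad\|D(h^*)-\lambda^*w\|\le C\sqrt\varepsilon\,r,$$

and either $\lambda^*=1$ or $\|h^*\|=2r$. For small $\varepsilon$, any $h$ with $\|h-h^*\|\le r/100$ satisfies one of the two stated conditions.

Fix $\lambda$ with $|\lambda-\lambda^*|\le10^{-3}$. Suppose for the moment that the samples have the shifted law $\xi_i=h^*/\sigma+\zeta_i$. By (2.2),

$$\frac1p\sum F(x+\sigma\xi_i)=F_\sigma(x+h^*)+\sigma A\bar\zeta+\sigma\bar\rho,$$

where $\bar\rho$ is an average of $p$ independent centered vectors, each of $L^2$ norm at most $b(x,\sigma)+6R\le7R$. The orthogonal projection $\Pi=I-\hat A^+\hat A$ has rank at most $8R^2$, by Lemma 2.2(i). Substituting in (3.1) gives

$$h-h^*=\sigma\Pi\bar\zeta+\sigma\hat A^+\big((\hat A-A)\bar\zeta-\bar\rho\big)+\hat A^+\big(\lambda w-D(h^*)+\hat F(x)-F_\sigma(x)\big).$$

The first two terms have $L^2$ norm at most $Cr/\sqrt p$. The last has norm at most $4(10^{-3}+C\sqrt\varepsilon+1/R)\,r$. For $p$ and $R$ large and $\varepsilon$ small, the event $\|h-h^*\|\le r/100$ thus has probability at least $\frac12$ under the shifted law.

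The density of the shifted law with respect to the actual law has second moment $\exp(p\|h^*\|^2/\sigma^2)\le e^{4pR^2}$. By the Cauchy–Schwarz inequality, the actual probability of the event is at least $\frac14e^{-4pR^2}$. The condition on $\lambda$ has probability at least $10^{-3}$. $\square$

Longer steps are obtained by extrapolation and correction. Put $r_j=2^jR\sigma$. For $\|w\|\le r_j$, define the procedure ${\rm Step}_j(w)$ as follows.

1. If $j=0$, draw up to $ne^{CR^2}$ independent steps (3.1), with $C$ as in Proposition 3.1. If $\|\hat D(h)-w\|\le r_0/20$, go to 3. If instead $\|h\|\ge r_0$ and $\|\hat D(h)\|\le0.7\|h\|$, *report* $h$. If no trial passes either test, give up.

2. If $j\ge1$, compute
$$h'=2\,{\rm Step}_{j-1}(w/2),\qquad e=w-\hat D(h'),\qquad h=h'+\tfrac14\,{\rm Step}_{j-1}(4e).$$

3. If $\|h\|>2r_j$, *report* $h$. Otherwise *return* $h$.

Reporting or giving up ends the whole recursion. The total cost is at most $2^jn^Ce^{CR^2}$.

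**Proposition 3.2.** *Suppose that all estimates are accurate. A vector returned by ${\rm Step}_j(w)$ satisfies*

$$\|h\|\le2r_j,\qquad\|D(h)-w\|\le r_j/10.\tag{3.2}$$

*A reported vector is a collapsing step of length at least $R\sigma$.*

**Proof.** We show by induction that the second inequality in (3.2) holds on reaching item 3. For $j=0$ this follows from $\|\hat D-D\|\le2\sigma$. The same bound shows that a vector reported in item 1 is collapsing.

Let $j\ge1$. By the induction hypothesis and Lemma 2.1,

$$\|e\|\le r_j/10+C\sqrt\varepsilon\,r_j+2\sigma\le r_j/8.$$

Hence $\|4e\|\le r_{j-1}$, and the second call is legitimate. Using Lemma 2.1 again,

$$\|D(h)-w\|\le r_j/80+C\sqrt\varepsilon\,r_j+2\sigma\le r_j/10.$$

Finally, if $\|h\|>2r_j$ in item 3, then $\|D(h)\|\le1.1r_j<\frac34\|h\|$. $\square$

We can now describe one *round* of the algorithm. Let $x^0$ be the current point and let $\Delta=\|F(x^0)\|>0$. With $C_\varepsilon$ from Theorem 2.6, set

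$$P=\big\lceil\sqrt n/\log^{3/2}n\big\rceil,\qquad J=\lceil C_\varepsilon\log^2n\rceil,\qquad R^2=10\,C_\varepsilon n/P.$$

Run the process (2.7) from $a_0=x^0$ and $s_0=\Delta/n$. At each test index $k$, take $(x,\sigma)=(x_k,\sigma_k)$ and $w=-\hat F(x_k)$. If $\|w\|\le2\Delta$, call ${\rm Step}_j(w)$ with the least $j\ge0$ such that $r_j\ge\|w\|$. Then:

- If a vector $h$ is returned and $\|F(x_k+h)\|\le\Delta/2$, the round succeeds, and $x_k+h$ is the new current point.
- If a vector is reported, use it as $h_k$ and continue.
- In every other case, continue with $h_k=0$.

A round that has not succeeded after its last test leaves the current point unchanged.

**Theorem 3.3** (global convergence). *Suppose that (2.1) holds with $\varepsilon=\varepsilon_0$, and that $n$ is sufficiently large. From any starting point, a round costs at most $\exp(C\sqrt n\log^{3/2}n)$ and succeeds with probability at least $\frac12$.*

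**Proof.** In every call, $r_j\le\max(2\|w\|,R\sigma_k)\le4\Delta$. Hence $2^j\le n^{3PJ+3}$. Both $PJ\log n$ and $R^2$ are $O(\sqrt n\log^{3/2}n)$, which proves the cost bound.

In particular, a round contains $e^{o(n)}$ estimates and calls of ${\rm Step}_0$. By Proposition 3.1 and a union bound, the following event has probability at least $0.9$: all estimates are accurate, and no call gives up at a test index with $b(x_k,\sigma_k)\le R$.

For the analysis, replace by zero any reported vector that is not collapsing, and continue (2.7) with zero shifts after the round has ended. The resulting process satisfies the hypotheses of Theorem 2.6. It agrees with the algorithm on the event just described.

Since $\|h_k\|\le16\sigma_k\sqrt n$ and the scales decrease geometrically,

$$\mathbb E\max_k\|x_k-x^0\|\le C\sqrt n\,s_0=C\Delta/\sqrt n.$$

With probability at least $0.9$, every accurate target $w$ therefore has $\|w\|\le2\Delta$.

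By Theorem 2.6, the expected number of test indices with $\|h_k\|\ge R\sigma_k$ or $b(x_k,\sigma_k)>R$ is at most $C_\varepsilon n/R^2=P/10$. With probability at least $0.9$, some test index has neither property.

Suppose that all three events occur and that the round reaches such an index. The call there does not give up. By Proposition 3.2, it does not report either. So it returns a vector $h$ satisfying (3.2), and

$$\|F(x_k+h)\|\le r_j/10+\sigma_k+2\sigma_k\sqrt n\le0.4\Delta+3\sigma_k\sqrt n\le\Delta/2.$$

The round thus succeeds with probability at least $0.7$. $\square$

Theorem 1.1 follows by repeating rounds until $\lceil\log_2(1/\eta)\rceil$ of them have succeeded.

**Remark.** The theorem may be applied to $V_0^{-1}F$ for any known nonsingular $V_0$, such as an element of $\partial F(x^0)$. What is then required is that every $V_0^{-1}V$ be close to *some* orthogonal matrix. Conditions of Kantorovich type require it to be close to the identity.

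We now compare Theorem 1.1 with earlier results.

When $F'$ is Lipschitzian, damped Newton methods converge globally under (1.3). Their iteration bounds grow with the Lipschitz constant of $F'$; see Polyak and Tremba [18]. No such constant exists in our setting, and for smooth members of the class it can be arbitrarily large. Su, Zhang and Zhao [22] obtain dimension-free bounds under uniform nondegeneracy without a modulus of continuity, but their setting is that of gradient maps.

The approximation of near isometries by affine maps goes back to John [10]. Kalton [11] proved that the uniform error on the unit ball is $O(\varepsilon\log n)$, so a single affine model is adequate when $\varepsilon\log n$ is small. For fixed $\varepsilon$ and large $n$, Matoušková's examples [15] are far from every affine isometry.

In that regime the best bound we know is elementary. By comparing volumes, a uniform sample from the ball of radius $\|F(x)\|/\sqrt n$ about $x$ reduces the residual by a factor $1-c/n$ with probability at least $c(1+\varepsilon)^{-n}$. Random search therefore halves the residual at cost $(1+\varepsilon)^nn^{O(1)}$. Theorem 1.1 lowers the exponent from order $n$ to order $\sqrt n$, up to logarithms. By contrast, exponential lower bounds hold for Brouwer fixed points [8] and for local decrease of a Lipschitzian function [12].

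Several ingredients of the proof are borrowed. Gaussian smoothing is standard in derivative-free optimization [16]. Bounding nonlinearity by a sum over scales belongs to quantitative differentiation [5, 9]. Without its shifts, the process (2.7) is Gaussian stochastic localization [6]. Proposition 2.5 is in the spirit of the rigidity theorems in [7, 10]. The use of a bounded number of samples in (3.1) is Maurey's empirical method [17], which was applied to equilibrium computation in [14]. What we believe to be new is Theorem 2.6, in which the center may move adaptively, and its use in solving (1.2).

## 4. Two examples

The first example shows that the iteration (1.1) can diverge under the hypothesis of Theorem 1.1. It uses John's logarithmic twist [10].

Identify $\mathbb R^2$ with $\mathbb C$. Let $F$ be the identity outside the disjoint discs $|z-2^k|<2^{k-2}$, $k\ge0$. Inside the $k$th disc put

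$$F(2^k+z)=2^k+e^{i\psi(2^{-k}|z|)}z.$$

Here $\psi$ is smooth, equals $\pi$ near $0$, vanishes on $[\frac15,\infty)$, and satisfies $t|\psi'(t)|\le\varepsilon/2$. Every Jacobian is a rotation times a shear of size at most $\varepsilon/2$. Hence (1.3) holds with $\beta L\le1+\varepsilon$ for $\varepsilon\le1$. The root is $0$, but $F(2^k)=2^k$ and $F'(2^k)=-I$. Starting from $x^0=1$, the iteration (1.1) produces $x^k=2^k$.

The second example shows that Theorem 1.1 depends on the system being square. It combines the same twist with the device of hiding the solution in a random cone, as in [12, 13].

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For every $n$ there is a random map $F:\mathbb R^n\to\mathbb R^{n+1}$ that has a root and whose upper and lower Lipschitz constants have ratio at most $1+\varepsilon$. Any randomized algorithm making $T$ queries, each of which may return all derivatives of $F$ at the query point, queries a point with $\|F(x)\|<\|F(0)\|$ with probability at most $2Te^{-cn}$.*

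**Proof.** Regard $\mathbb R^n$ as a subspace of $\mathbb R^{n+1}$, with unit normal $\nu$. Let $w$ be uniform on the unit sphere of $\mathbb R^n$. Put $\alpha=\varepsilon/8$ and $\delta=\frac12e^{-\pi/(2\alpha)}$. With $t_x=\langle x,w\rangle$, define

$$\psi_x=\min\Big\{\frac\pi2,\ \alpha\log_+\frac{|t_x|}{\delta(1+\|x\|)}\Big\},\qquad u_x=w\cos\psi_x-\nu\sin\psi_x,$$

$$F(x)=\nu+(x-t_xw)+t_xu_x.$$

Then $F(w)=0$ and $F(0)=\nu$.

Suppose that $|t_x|\le|t_y|$, and write

$$F(x)-F(y)=\big[x-y-(t_x-t_y)w+(t_x-t_y)u_y\big]+t_x(u_x-u_y).$$

The bracket has norm $\|x-y\|$. If $t_x\ne0$, the last term has norm at most

$$\alpha|t_x|\Big(\log\frac{|t_y|}{|t_x|}+\Big|\log\frac{1+\|x\|}{1+\|y\|}\Big|\Big)\le2\alpha\|x-y\|,$$

because $|t_x|\le\min(\|x\|,\|y\|)$. The ratio of the Lipschitz constants is thus at most $(1+2\alpha)/(1-2\alpha)\le1+\varepsilon$.

Near any point with $|t_x|<\delta(1+\|x\|)$ we have $F(x)=\nu+x$. This does not depend on $w$ and has norm at least $1$. Fix the random choices of the algorithm, and consider the $T$ queries it makes on the map $x\mapsto\nu+x$. By the usual bound for spherical caps, each of them violates $|t_x|<\delta(1+\|x\|)$ with probability at most $2e^{-\delta^2n/2}$. If none does, the algorithm makes the same queries on $F$ and never sees a residual below $1$. The theorem holds with $c=\delta^2/2$. $\square$
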